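# Sparsifying Arbitrary Graph Signals by Reweighting Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive recovery on an inaccurately known graph searches for a nearby graph whose Graph Fourier Transform (GFT) makes the signal sparse. We ask how much sparsity such a search can create in an arbitrary signal when it may change edge weights, and answer the question for every connected graph. On a graph with $n$ nodes and diameter $D$, changing $d<n$ weights makes almost every signal exactly $(n-d+O(\log D))$-sparse, and $n-d$ cannot be improved. In particular, reweighting a spanning tree leaves only $O(\log D)$ nonzero coefficients. The logarithm is necessary on every graph, even if all weights may change. On dense random graphs, weight changes that tend to zero suffice to turn centred white noise into a single eigenvector. As an application, minimizing the Lasso objective jointly over the signal and the weights returns nearly the zero signal when measurements are few.

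## I. Introduction

A graph signal that is sparse in the eigenbasis of the graph Laplacian, known as the GFT basis [2], can be recovered from few linear measurements. Ghosh and Rajwade [1] study this task when the available *nominal* graph has a few wrong edges. They try edge additions and deletions, and retain those for which a sparse reconstruction best predicts held-out measurements. They suggest an extension to weighted graphs, in which the Lasso objective is optimized over Laplacian matrices.

Such methods treat sparsity as evidence that the right graph has been found. This raises a question: *how sparse can an arbitrary signal be made by changing $d$ edge weights of a given graph?* Counting parameters permits one vanishing coefficient per weight. However, weights must stay positive, and this restricts the eigenvectors severely. For example, an eigenvector with a positive eigenvalue cannot have a positive local minimum.

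We show that the cost of positivity is logarithmic in the diameter. Our contributions are as follows:

- We show that increasing $d$ weights removes all but $O(\log D)$ of the $d$ coefficients permitted by the parameter count, for almost every signal (Theorem 1).
- We construct on every graph a ball of signals that need $\Omega(\log D)$ coefficients under all positive weights (Theorem 2).
- We show that very small weight changes suffice on dense Erdős–Rényi graphs (Theorem 3).
- We deduce that a search over $d$ weights can fit $d$ noisy measurements exactly, and that the jointly minimized Lasso collapses (Theorem 4).

Sec. II states the problem and reviews earlier work. Sec. III gives the construction and the theorems, Sec. IV evaluates them on specific graphs, and Sec. V concludes. All proofs are in the supplementary material.

## II. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ nodes. Its diameter $D$ and radius $R$ are measured in hops, so $R\le D\le2R$. For an edge $e=\{i,j\}$ let $b_e=e_i-e_j$, with an arbitrary orientation. Edge weights $w$ give the Laplacian
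$$L_w=\sum_{e\in\mathcal E}w_e\,b_eb_e^T .$$
A *GFT basis* is an orthogonal matrix $V$ whose columns are eigenvectors of $L_w$. A signal $x\in\mathbb R^n$ is *$s$-sparse for $w$* if $\|V^Tx\|_0\le s$ for **every** GFT basis of $L_w$. Thus a convenient choice of basis inside a multiple eigenspace earns nothing.

Fix positive nominal weights $w_{\rm nom}$, for instance all ones. A *$d$-reweighting* is a positive weight vector on $\mathcal E$ that differs from $w_{\rm nom}$ on at most $d$ edges. Let $\mathcal X(s,d)$ be the set of signals that are $s$-sparse for some $d$-reweighting.

**Problem 1 (Sparsification by Reweighting).** Find the least $s$, denoted $s^*(\mathcal G,d)$, such that $\mathcal X(s,d)$ contains Lebesgue-almost every signal.

At sparsity $s^*(\mathcal G,d)$, the existence of a sparsifying reweighting says nothing about the signal. To our knowledge, this quantity has not been studied.

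### A. Related Work

**Learning graphs from sparse signals:** The guarantees in [1] concern finitely many unweighted candidates, and our results do not contradict them. Sardellitti, Barbarossa and Di Lorenzo [3] learn a sparsifying transform and then a Laplacian. Their identifiability conditions assume that the relevant eigenvectors are known. We fix the topology and ask which signals can be fitted at all.

**Inverse problems for weighted Laplacians:** The closest work we know is that of Lin and Shirazi [4]. They characterize the possible Fiedler vectors of a tree, and the possible second and third eigenvectors of a cycle. These results concern single eigenvectors, which have special shapes. We represent almost all signals, on all graphs, by a few eigenvectors of one Laplacian. Prescribed spectra are studied in [5], and in [6] with the topology left free. Widely separated weights on a tree are used in [5] to obtain simple eigenvalues, and in [7] to obtain eigenvectors with distinct coordinates. We use that device too, together with an observation of Fiedler [8] on eigenvectors of trees.

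**Multiscale decompositions:** Our construction draws on Haar decompositions over nested partitions [9] and on tree contraction [10]. The new step realizes the *entire* detail signal at a given scale as one eigenvector. On an interval, Vatchev and Sharpley [11] split functions into two modes of Sturm–Liouville type, which need not be eigenfunctions of a common operator.

**Tools for the lower bound:** We use a variant of Kiesswetter's self-similar function [12] and Newman's inequality for exponential sums [14]. Our key estimate refines, for signals near this function, the inequality $\|Lg\|^2\le4\|g\|\|L^2g\|$ of Kallman and Rota [13].

## III. Method

### A. Reweighting by Tree Contraction

Consider a tree $T$ with node masses $\rho_v>0$. Put $M=\operatorname{diag}(\rho)$ and $A_w=M^{-1}L_w$. This operator is self-adjoint for the inner product $\sum_v\rho_vx_vx'_v$. Means and projections on $T$ refer to this inner product.

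A set $F$ of edges divides the nodes into *cells*, the components formed by the edges of $F$. Contracting the cells and adding their masses gives a tree $T/F$. We identify its signals with the space $H_F$ of signals that are constant on cells. The projection $\Pi_F$ onto $H_F$ takes the mean over each cell.

Call $F$ *admissible* for $x$ if the detail $z=x-\Pi_Fx$ satisfies
$$A_az=z\quad\text{and}\quad b_e^Tz\ne0\ \text{ for all }e\in F,\tag{1}$$
for some weights $a$ that are positive on $F$ and zero elsewhere.

Give an admissible set weights close to a large multiple of $a$. Then $z$ is close to a single eigenvector, while the low eigenvectors approach those of $T/F$. So contracting $F$ costs one coefficient, however many edges it has.

A star with centre $o$ and mean $\alpha$ is admissible if no leaf value lies between $x_o$ and $\alpha$. This can fail, but two contractions suffice for generic values. For example, take unit masses, centre value $0$ and leaf values $1,4,15$, so that $\alpha=5$. Absorbing the leaf $4$ moves the centre to $2$, and both remaining leaves lie outside $[2,5]$.

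> **Algorithm 1: Reweighting by Tree Contraction**
>
> **Input:** $\mathcal G$, $w_{\rm nom}$, a generic signal $x$, a budget $d\le n-1$.
>
> 1. Run breadth-first search from a centre of $\mathcal G$. Let $T$ be the search tree on the first $d+1$ nodes, with unit masses.
> 2. Group each node of odd depth with its parent, forming disjoint stars.
> 3. Contract these stars in two admissible steps (Lemma 2), replacing the signal by its cell means each time.
> 4. Repeat steps 2 and 3 until one node remains.
> 5. Undo the contractions in reverse order, giving each restored set much larger weights than the previous one (Lemma 1).
> 6. Return $w_{\rm nom}$ plus a large multiple of the resulting weights on $T$.

Each round halves the height of the tree. The number of contractions is therefore at most
$$q=2\big\lceil\log_2\big(\min\{d,R\}+1\big)\big\rceil.\tag{2}$$
The algorithm makes $x$ arbitrarily close to a sparse signal. Exact sparsity then follows from an existence argument in real algebraic geometry.

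### B. Sparsity Guarantees and Bounds

**Theorem 1 (Sparsification Guarantee).** *Let $1\le d\le n-1$. Every signal outside the zero set of some nonzero polynomial belongs to $\mathcal X(n-d+q,\,d)$. If $s<n-d$, then $\mathcal X(s,d)$ has measure zero.*

The next result holds however many weights change. It also allows approximation error and edge deletions, such as those in the image-edge partitioned lattices of [1].

**Theorem 2 (Diameter Lower Bound).** *There is a signal $x^\circ$ on $\mathcal G$, with all entries at least $1$, that has the following property. Let $w$ be any nonnegative weights on $\mathcal E$, and let $c$ be the number of connected components after the zero-weight edges are deleted. If $\delta\ge1/2$ and $\|g-x^\circ\|_\infty\le\delta$, then $g$ has a nonzero projection on at least*
$$\frac1{13}\log_2\frac{\sqrt D}{8c\delta}$$
*eigenspaces of $L_w$ with positive eigenvalues.*

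Take $c=1$ and $\delta=1/2$. Every signal in this ball also has a nonzero mean, so it needs at least $1+(\log_2D-4)/26$ coefficients in any GFT basis. The ball has positive measure, which gives our answer to Problem 1.

**Corollary 1.** *For every connected graph, all positive nominal weights and every $d\ge1$,*
$$\max\Big\{n-d,\ \tfrac1{26}\log_2D\Big\}\le s^*(\mathcal G,d)\le\max\{n-d,1\}+2\lceil\log_2(R+1)\rceil .$$
*In particular, $s^*(\mathcal G,d)=\Theta(\log(D+1))$ for $d\ge n-1$, with absolute constants.*

**Remark on exceptional signals:** "Almost every" cannot be replaced by "every". If $v$ is an endpoint of a diameter, then $e_v,L_we_v,\dots,L_w^De_v$ are linearly independent for all positive $w$, since each reaches one hop further. So the spike $e_v$ always needs at least $D+1$ coefficients.

Theorem 1 gives no bound on the size of the weights. On dense random graphs, small changes to many weights work instead.

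**Theorem 3 (Small Weight Changes).** *Fix $p\in(0,1)$. Let $x\in\mathbb R^n$ have distinct entries and zero sum. Put*
$$\kappa=\frac{n\|x\|_\infty}{\|x\|_1},\qquad \epsilon=16\sqrt{\frac{\kappa\ln n}{np}},$$
*and assume $\epsilon\le1/2$. With probability $1-O_p(n^{-2})$, the graph $G(n,p)$ has edge weights in $(1-\epsilon,1+\epsilon)$ for which $x$ is an eigenvector with a simple eigenvalue.*

### C. Consequences for Compressive Recovery

Let $y=\Phi x^*+\eta$, where $x^*$ is any fixed signal, $\Phi\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries, and $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $\Phi$. The *joint Lasso* objective is
$$J(x,V)=\|y-\Phi x\|_2^2+\mu\|V^Tx\|_1,$$
where $V$ ranges over the GFT bases of all $d$-reweightings. Let $Z$ be the $d$-dimensional space of zero-sum signals supported on the tree $T$ of Algorithm 1. This space does not depend on $x^*$.

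**Theorem 4 (Overfitting).** *Let $1\le d\le n-1$.*

*(a) If $m\le d$ and $\sigma>0$, then almost surely there are signals $\hat x\in\mathcal X(q,d)$ arbitrarily close to $Z$ with $\Phi\hat x=y$.*

*(b) If $16m\le d$, then with probability at least $1-2e^{-m/2}$ the following holds for all $\mu>0$. Every pair with $J(\hat x,\hat V)\le2\inf J$ satisfies*
$$\|\hat x\|_2\le8\sqrt{qm/d}\,\sqrt{\|x^*\|_2^2+\sigma^2}.$$

By (a), a $q$-sparse signal can match all the measurements, including any held-out ones, while ignoring $x^*$ outside $d+1$ fixed nodes. By (b), the relative error of the joint Lasso tends to $1$ when $qm/d\to0$ and $\sigma=O(\|x^*\|_2)$. This happens even if the nominal graph is correct. Part (b) concerns near-global minimizers, and does not cover a local method that is stopped early.

## IV. Evaluation on Specific Graphs

The following values are consequences of the proofs. We report no simulations.

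**Graphs of small radius:** If $R\le3$, almost every signal is $5$-sparse after a spanning tree is reweighted, whatever the value of $n$. This includes the Karate Club graph used in [1].

**Image lattices:** A matching is admissible whenever its matched values differ, so on a path each halving takes only one contraction. Taking $T$ to be a Hamiltonian path gives sparsity $1+\lceil\log_2n\rceil$ by the same proof. Hence almost every $8\times8$ patch is exactly $7$-sparse for some positive weights on its lattice. Almost every $1024\times1024$ image is exactly $21$-sparse in the same sense.

**Erdős–Rényi graphs:** Centred Gaussian white noise has $\kappa=O(\sqrt{\log n})$ with high probability. For fixed $p$, it becomes $1$-sparse after each weight changes by $O(n^{-1/2}\log^{3/4}n)$.

## V. Conclusion and Future Work

Each adjustable weight removes one GFT coefficient from almost any signal, up to a total loss logarithmic in the diameter. A sparsity of that logarithmic order is unavoidable on every graph. Weighted extensions of perturbed graph recovery must therefore restrict or penalize the weights.

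Three questions remain open: (1) the sparsity attainable on bounded-degree graphs when the ratio of weights is bounded; (2) the best constants in Corollary 1; and (3) the graphs on which typical white noise, rather than a specially constructed ball of signals, needs $\Omega(\log D)$ coefficients.

---

# Supplementary Material

## S1. Proof of the Sparsification Guarantee

We use *spectral continuity*: when self-adjoint matrices converge, so do their spectral projections for any interval whose endpoints are not eigenvalues of the limit. In particular, an eigenvector of the limit with a simple eigenvalue is a limit of eigenvectors with simple eigenvalues.

Call a signal on a tree with masses *$k$-representable* if, for some positive weights $w$, it is a constant plus a combination of at most $k$ eigenvectors of $A_w$ with simple positive eigenvalues. Let $\mathcal C_k(T)$ be the closure of the set of these signals.

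**Lemma 1.** *If $F$ is admissible for $x$ and $\Pi_Fx\in\mathcal C_k(T/F)$, then $x\in\mathcal C_{k+1}(T)$.*

*Proof.* We may assume $F\neq\emptyset$. Let $z,a$ be as in (1), and let $\bar x$ be any $k$-representable signal on $T/F$. It suffices to show that $\bar x+z\in\mathcal C_{k+1}(T)$, since we can then let $\bar x\to\Pi_Fx$.

Extend the weights that represent $\bar x$ by weight $1$ on $F$. Call the result $w$, and write $A=A_w$. Comparing quadratic forms shows that $\bar A=\Pi_FA|_{H_F}$ is the operator on $T/F$ that represents $\bar x$.

*An exact eigenvector near $z$.* By (1), $z=M^{-1}\sum_{e\in F}c_eb_e$ with $c_e=a_eb_e^Tz$. For large $\lambda$ and $c'$ near $c$, define
$$u=\lambda(\lambda I-A)^{-1}M^{-1}\sum_{e\in F}c'_eb_e,\qquad a'_e=\frac{c'_e}{b_e^Tu}\quad(e\in F),$$
and put $a'_e=0$ off $F$. As $\lambda\to\infty$ and $c'\to c$, we have $u\to z$ and $a'\to a$. So the weights $w'=w+\lambda a'$ are eventually positive. Moreover $A_{a'}u=M^{-1}\sum_ec'_eb_e=u-Au/\lambda$, which gives $A_{w'}u=\lambda u$.

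*Its eigenvalue can be made simple.* Fix $e\in F$ and a node $v$, and let $t$ be the distance from $v$ to the nearer endpoint of $e$. Since $T$ is a tree, $(A^jM^{-1}b_e)_v$ is zero for $j<t$ and nonzero for $j=t$. The Neumann series shows that, for all large $\lambda$, each $u_v$ is a nonzero linear function of $c'$. Choose $c'$ within $1/\lambda$ of $c$ so that $u$ has no zero entry.

Suppose that also $A_{w'}\tilde u=\lambda\tilde u$. The antisymmetric edge function $w'_{ij}(u_i\tilde u_j-u_j\tilde u_i)$ sums to zero at every node. Removing leaves one at a time shows that it vanishes. Hence $\tilde u_v/u_v$ is constant, and $\lambda$ is simple (cf. [8]).

*The earlier eigenvectors persist.* The operator $A_{a'}$ vanishes on $H_F$, and on $H_F^\perp$ it converges to a positive definite operator. Block inversion therefore gives
$$(I+A+\lambda A_{a'})^{-1}\longrightarrow(I+\bar A)^{-1}\Pi_F .$$
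A simple eigenvalue $\nu>0$ of $\bar A$ gives a simple eigenvalue $1/(1+\nu)\in(0,1)$ of this limit. By spectral continuity, each nonconstant eigenvector used in $\bar x$ is a limit of eigenvectors of $A_{w'}$ with simple positive eigenvalues. Adding $u$ gives $(k+1)$-representable signals that tend to $\bar x+z$. ∎

**Lemma 2.** *Fix node-disjoint stars in $T$. For $x$ outside finitely many hyperplanes, their edges split into sets $F_1,F_2$ such that $F_1$ is admissible for $x$ and $F_2$ is admissible for $\Pi_{F_1}x$ on $T/F_1$.*

*Proof.* Condition (1) is checked cell by cell, so consider one star with centre $o$ and mean $\alpha$. It is admissible if every leaf $i$ satisfies
$$(x_i-x_o)(x_i-\alpha)>0.\tag{3}$$
Indeed, the positive weights $a_{oi}=\rho_i(x_i-\alpha)/(x_i-x_o)$ give $A_az=z$ at the leaves. Equality at the centre follows because both sides have mean zero.

Assume that no leaf value equals the mean of $\{o\}\cup S$ for any set $S$ of leaves. This excludes finitely many hyperplanes. By symmetry, assume $x_o\le\alpha$. Among subsets of the leaves with $x_i<\alpha$, choose $S$ to maximize the mean $\beta$ of $\{o\}\cup S$. Then $x_o\le\beta\le\alpha$. Adding or removing one such leaf cannot increase the mean, so
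$$S=\{\text{leaves } i:\beta<x_i<\alpha\}.$$
The star on $\{o\}\cup S$ satisfies (3), because its leaves exceed both $\beta$ and $x_o$. Put its edges in $F_1$. After contraction, the remaining star has centre value $\beta$ and mean $\alpha$. Its leaves lie outside $[\beta,\alpha]$, so it also satisfies (3). ∎

**Lemma 3.** *The closure of $\mathcal X(q,d)$ contains $Z$, and $\mathcal X(n-d+q,d)$ is dense in $\mathbb R^n$.*

*Proof.* We first claim that $\mathcal C_{2j}(T)$ contains every signal whenever $T$ is a rooted tree with masses and has height less than $2^j$. This is clear for $j=0$. For $j\ge1$, contracting each node of odd depth into its parent leaves height less than $2^{j-1}$. Induction, Lemma 2 and two applications of Lemma 1 put a dense set of signals in $\mathcal C_{2j}(T)$. This set is closed, which proves the claim.

The tree of Algorithm 1 has height at most $\min\{d,R\}$, so the claim applies with $2j=q$. Thus any $z\in Z$ can be approximated by a combination $z'$ of at most $q$ eigenvectors of some $L_a$, with simple positive eigenvalues. Here $a$ is positive on $T$ and zero elsewhere. The constant term can be dropped because $z$ has zero sum.

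On $\mathbb R^n$, the kernel of $L_a$ is $Z^\perp$, of dimension $n-d$. The weights $w_{\rm nom}+ta$ are a $d$-reweighting, and $t^{-1}L_{w_{\rm nom}+ta}\to L_a$ as $t\to\infty$. By spectral continuity, $z'$ is a limit of signals that are $q$-sparse for these weights. This proves the first assertion.

The lowest $n-d$ eigenvalues also separate from the rest, and their spectral subspace tends to $Z^\perp$. Every GFT basis spans this subspace with exactly $n-d$ of its vectors. Since $\mathbb R^n=Z\oplus Z^\perp$, the second assertion follows. ∎

*Proof of Theorem 1.* We use three standard facts [15]:

1. A set defined by polynomial equations, inequalities and real quantifiers is semialgebraic.
2. A dense semialgebraic subset of $\mathbb R^n$ contains the complement of the zero set of a nonzero polynomial.
3. A semialgebraic family of sets of dimension at most $s$, over a parameter set of dimension at most $d$, has a union of dimension at most $s+d$.

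The set $\mathcal X(s,d)$ is semialgebraic by fact 1. Lemma 3 and fact 2 give the first assertion. For fixed $w$, the $s$-sparse signals lie in finitely many $s$-dimensional subspaces. The $d$-reweightings form a set of dimension at most $d$. So fact 3 gives the second assertion. ∎

## S2. Proof of the Diameter Lower Bound

In this section $L=L_w$, and all norms are maximum norms.

**The signal.** Let $K=\lfloor\log_4D\rfloor$. Let $N(i)$ be the number of base-4 digits of $i$ that equal $1$, and define
$$f(j)=1+\sum_{0\le i<j}(-1)^{N(i)},\qquad0\le j\le4^K.$$
Take an endpoint $o$ of a diameter, and put
$$h(v)=\min\{\operatorname{dist}(o,v),4^K\},\qquad x^\circ_v=f(h(v)).$$
The function $h$ takes every value in $\{0,\dots,4^K\}$ and changes by at most $1$ along an edge.

A *$k$-block* is an interval $[a4^k,(a+1)4^k]\subseteq[0,4^K]$ with $a$ an integer. Across the four $k$-blocks of a $(k+1)$-block, the increments of $f$ are $\pm2^k(1,-1,1,1)$. The partial sums of this pattern are $0,1,0,1,2$. Induction gives two properties, each valid for both $f$ and $-f$:

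- **(P1)** On a $k$-block, $f$ stays between its endpoint values, which differ by $2^k$.
- **(P2)** Every $(k+1)$-block contains a *well*: an interval $[b-4^k,b+4^k]$ on which $f\ge f(b)$, with $f(b\pm4^k)=f(b)+2^k$.

In particular, the values of $x^\circ$ are exactly $1,\dots,2^K+1$.

**Lemma 4.** *If $\delta\ge1/2$ and $\|g-x^\circ\|\le\delta$, then $\|Lg\|^2\le136\,\delta\,\|L^2g\|$.*

*Proof.* Put $\psi=Lg$. We use only (P1) and (P2), so after changing the signs of $g$ and $f$ we may assume $\psi(v_0)=\|\psi\|$ for some $v_0$.

Let $X_t$ be the continuous-time random walk with jump rates $w$, whose generator is $-L$. Let $\tau$ be the first time that $\psi(X_t)\le0$. Since $\psi$ sums to zero on every component, $\tau$ has finite mean. Dynkin's formula gives
$$U(v):=g(v)-\mathbb E_vg(X_\tau)=\mathbb E_v\int_0^\tau\psi(X_t)\,dt,$$
and $g(X_{t\wedge\tau})$ is a supermartingale. We claim that
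$$U^*:=\max_vU(v)\le68\delta.\tag{4}$$

Choose the integer $k\geq1$ with $4\delta\le2^k<8\delta$. If $k\ge K$, the values of $g$ differ by at most $2^K+2\delta\le10\delta$, and (4) follows.

Otherwise, fix one well in each $(k+1)$-block. Let $\tau_1$ be the first time that $h(X_t)$ is the centre $b$ of a chosen well. Let $\tau_2$ be the first later time that it reaches an endpoint of that well. Either time may be infinite.

Since $h(X_t)$ cannot skip an integer, it stays in at most two adjacent $(k+1)$-blocks up to time $\tau_2$. By (P1), $g(X_t)$ changes during this period by at most $4\cdot2^k+2\delta\le34\delta$. The strong Markov property gives
$$U(v)\le34\delta+U^*\,\mathbb P_v(\tau_2<\tau).$$

On the event $\tau_1<\tau$, run the process $g(X_t)-f(b)+\delta$ from $\tau_1$ to $\tau\wedge\tau_2$. By (P2), it is a nonnegative supermartingale. It starts at a value at most $2\delta$, and ends at a value at least $2^k\ge4\delta$ if $\tau_2<\tau$. Optional stopping gives $\mathbb P_v(\tau_2<\tau)\le1/2$. Hence $U^*\le34\delta+U^*/2$, which proves (4).

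Finally, convexity of $t\mapsto(t_+)^2$ gives the pointwise inequality $L(\psi_+^2)\le2\psi_+L\psi$. Since $\psi_+(X_\tau)=0$, Dynkin's formula yields
$$\|\psi\|^2=\mathbb E_{v_0}\int_0^\tau L(\psi_+^2)(X_t)\,dt\le2\|L\psi\|\,U(v_0)\le136\,\delta\,\|L^2g\|.\qquad∎$$

We also need the following result.

**Newman's inequality [14].** *If $\nu_1,\dots,\nu_\ell>0$ are distinct and $Q(t)=\sum_ia_ie^{-\nu_it}$ with real $a_i$, then*
$$\sup_{t\ge0}|Q'(t)|\le11\Big(\sum_i\nu_i\Big)\sup_{t\ge0}|Q(t)|.$$

*Proof of Theorem 2.* Let $\nu_1>\dots>\nu_\ell$ be the positive eigenvalues on whose eigenspaces $g$ has a nonzero projection. We remove them in groups while controlling the distance to $x^\circ$.

Suppose $\ell\ge1$, and put $\Lambda=\sum_i\nu_i$. The matrices $e^{-tL}$ are stochastic, so $\|e^{-tL}Lg\|\le\|Lg\|$. Newman's inequality for each coordinate of $e^{-tL}Lg$ gives $\|L^2g\|\le11\Lambda\|Lg\|$. By Lemma 4,
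$$\|Lg\|\le1496\,\delta\Lambda.\tag{5}$$

Choose $r\in\{1,\dots,\ell\}$ to maximize $2^r\nu_r$. Then $\nu_i\le2^{r-i}\nu_r$ for every $i$, so $\Lambda\le2^r\nu_r$. Define
$$B_i=(\nu_iI-L)(\nu_iI+L)^{-1},\qquad g'=B_1\cdots B_r\,g.$$
The positive eigenvalues present in $g'$ are exactly $\nu_{r+1},\dots,\nu_\ell$.

The matrix $P_i=\nu_i(\nu_iI+L)^{-1}$ is stochastic. We have $B_i=2P_i-I$, so $\|B_i\|\le3$. Also $B_i-I=-2P_iL/\nu_i$. Telescoping the product and using (5) gives
$$\|g'-g\|\le\sum_{i=1}^r3^{i-1}\frac{2\|Lg\|}{\nu_r}\le1496\,(3^r-1)\,2^r\delta.$$
Therefore $\|g'-x^\circ\|\le2^{13r}\delta$.

Repeat with $g'$ and $2^{13r}\delta$ in place of $g$ and $\delta$, until no positive eigenvalue remains. We obtain a vector in $\ker L$ within $2^{13\ell}\delta$ of $x^\circ$. It takes at most $c$ values, whereas $x^\circ$ takes $2^K+1$ distinct integer values. Hence
$$\frac{\sqrt D}2\le2^K\le c\,(2\cdot2^{13\ell}\delta+1)\le4c\,\delta\,2^{13\ell}.$$
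Taking logarithms proves the theorem. ∎

## S3. Proof of the Bound for Small Weight Changes

**A cut estimate.** For a node set $S$ of size $1\le k\le n/2$, put $\Sigma_S=\sum_{i\in S,\,j\notin S}|x_i-x_j|$. Let $\alpha,\beta$ be the means of $x$ on $S$ and on its complement. Convexity gives
$$\sum_{j\notin S}|x_j-\alpha|\le\frac{\Sigma_S}k,\qquad\sum_{i\in S}|x_i-\beta|\le\frac{\Sigma_S}{n-k}\le\frac{\Sigma_S}k.$$
The total absolute deviation from the mean is at most twice that from any other number. Applying this on $S$ gives $\|x-\alpha\mathbf 1\|_1\le3\Sigma_S/k$. Applying it on all nodes then gives
$$\Sigma_S\ge k\|x\|_1/6.\tag{6}$$

**Making $x$ an eigenvector.** Let $\xi_{ij}$ be the edge indicators and $L$ the unweighted Laplacian. Put $r=np\,x-Lx$. Since $x$ has zero sum,
$$r(S):=\sum_{i\in S}r_i=\sum_{i\in S,\,j\notin S}(p-\xi_{ij})(x_i-x_j).$$
Also put $C(S)=\sum_{i\in S,\,j\notin S}\xi_{ij}|x_i-x_j|$ and $\gamma=2\epsilon/3\le1/3$. By Bernstein's inequality and (6), each of the events $|r(S)|\ge\gamma p\Sigma_S$ and $C(S)\le(1-\gamma)p\Sigma_S$ has probability at most
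$$2\exp\Big(-\frac{\gamma^2p\Sigma_S}{6\|x\|_\infty}\Big)\le2\exp\Big(-\frac{\gamma^2pkn}{36\kappa}\Big)\le2n^{-3k}.$$
Note that $\gamma/(1-\gamma)\le\epsilon$ and that $r$ has zero sum. By a union bound, with probability $1-O(n^{-2})$ we have $|r(S)|<\epsilon C(S)$ for every nontrivial cut.

The max-flow min-cut theorem now gives a flow $\varphi$ with $\sum_e\varphi_eb_e=r$ and $|\varphi_e|<\epsilon|b_e^Tx|$. The weights $w_e=1+\varphi_e/(b_e^Tx)$ lie in $(1-\epsilon,1+\epsilon)$ and satisfy $L_wx=np\,x$.

**Making the eigenvalue simple.** With probability $1-e^{-\Omega_p(n)}$, every three nodes have a common neighbour. Assume this. Among all weights in $(1-\epsilon,1+\epsilon)$ with $L_wx=np\,x$, choose $w$ to minimize the multiplicity of $np$. Let $u$ be any eigenvector for $np$.

Take a triangle $i,j,k$, and put $\alpha=x_i-x_j$ and $\beta=x_j-x_k$. Let $\Delta$ give the edges $ij,jk,ik$ the signed weights $1/\alpha$, $1/\beta$, $-1/(\alpha+\beta)$, and all other edges weight zero. Then $L_\Delta x=0$.

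By minimality and spectral continuity, $np$ has the same multiplicity in $L_{w+t\Delta}$ for all small $t$, and its eigenspace converges as $t\to0$. Choose $u_t\to u$ in these eigenspaces. Then
$$0=u^T(L_{w+t\Delta}-npI)u_t=t\,u^TL_\Delta u_t .$$
Dividing by $t$ and letting $t\to0$ gives
$$0=u^TL_\Delta u=\frac{\big(\beta(u_i-u_j)-\alpha(u_j-u_k)\big)^2}{\alpha\beta(\alpha+\beta)}.$$
So the ratio $b_e^Tu/b_e^Tx$ is the same on the three edges of any triangle.

By the common-neighbour property, the graph is connected and any two incident edges lie in triangles that share an edge. The ratio is therefore the same on all edges. Thus $u$ is a multiple of $x$ plus a constant. The constant vanishes because both vectors have zero sum. This proves Theorem 3. ∎

## S4. Proof of the Overfitting Bounds

**(a)** Since $m\le d$, almost surely $\Phi Z=\mathbb R^m$. Fix such a matrix $\Phi$ and an integer $j\ge1$. The image under $\Phi$ of
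$$\{x\in\mathcal X(q,d):\operatorname{dist}(x,Z)<1/j\}$$
is semialgebraic, and it is dense by Lemma 3. Hence it has full measure. Given $\Phi$, the vector $y$ has a density, so almost surely it lies in this image for every $j$.

**(b)** For $m\le d$, the smallest singular value of an $m\times d$ standard Gaussian matrix is at least $\sqrt d-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ [16]. Apply this to $\Phi|_Z$ with $t=\sqrt m$ to get the lower bound $\sqrt d/2$.

Next, $y\sim\mathcal N(0,\zeta^2I_m)$ with $\zeta^2=\|x^*\|_2^2+\sigma^2$. So $\|y\|_2\le2\zeta\sqrt m$ with probability at least $1-e^{-m/2}$. When both events hold, some $z\in Z$ satisfies $\Phi z=y$ and $\|z\|_2\le4\zeta\sqrt{m/d}$.

By Lemma 3, $z$ is a limit of signals $z'\in\mathcal X(q,d)$. Each satisfies $\|V^Tz'\|_1\le\sqrt q\,\|z'\|_2$ in a GFT basis for its weights. Therefore $\inf J\le\mu\sqrt q\,\|z\|_2$. Since $\hat V$ is orthogonal,
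$$\mu\|\hat x\|_2\le J(\hat x,\hat V)\le2\mu\sqrt q\,\|z\|_2\le8\mu\zeta\sqrt{qm/d}.$$
This proves Theorem 4. ∎
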